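# A SHORT PROOF OF KOUADA'S DUALITY THEOREM FOR CONE-CONVEX SET VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Abstract. – *Kouada's duality theorem describes, through two dual problems, the feasible sets that are properly cone-minimal for a vector program. The data are weakly continuous cone-convex set functions on a convex family, the measure is finite and atomless with separable $L^1$, and Slater's condition holds. We give a short proof which quotes only the existence of Morris sequences. The multiplier is built one coordinate at a time, and dual maximality turns out to be automatic. No separation theorem, compactness argument or epigraph theory is invoked.*

Keywords: Cone-convex set function, Morris sequence, proper cone-minimal solution, Lagrange multiplier, duality.

Résumé. – *Le théorème de dualité de Kouada décrit, au moyen de deux problèmes duaux, les ensembles réalisables proprement cône-minimaux d'un programme vectoriel. Les données sont des fonctions d'ensemble cône-convexes et faiblement continues sur une famille convexe, la mesure est finie et sans atome avec $L^1$ séparable, et la condition de Slater est satisfaite. Nous en donnons une preuve courte, qui n'admet que l'existence des suites de Morris.*

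Mots clés : Fonction d'ensemble cône-convexe, suite de Morris, solution proprement cône-minimale, multiplicateur de Lagrange, dualité.

## 1. INTRODUCTION

We fix a finite atomless measure space $(\Omega,\mathcal A,\mu)$ for which $L^1_\mu$ is separable. A set $A\in\mathcal A$ is identified with its indicator $I_A\in L^\infty_\mu$. The word "weak" refers to the weak-$*$ topology of $L^\infty_\mu$, and $\overline{\mathcal S}$ denotes the weak closure of a family $\mathcal S\subset\mathcal A$.

Morris proved the following fact (Lemma 3.3 and Proposition 3.2 in [10]), which is the only result we quote. *Given $A,B\in\mathcal A$ and $\alpha\in[0,1]$, there are sequences of measurable sets with $I_{A_n}\to\alpha I_{A\setminus B}$ and $I_{B_n}\to(1-\alpha)I_{B\setminus A}$ weakly. For any such sequences, the sets $Z_n=A_n\cup B_n\cup(A\cap B)$ satisfy*
$$I_{Z_n}\to\alpha I_A+(1-\alpha)I_B\quad\textit{weakly.}$$
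One calls $(Z_n)$ a Morris sequence for $(\alpha,A,B)$. Following Chou, Hsia and Lee in [2], a family $\mathcal S$ is *convex* if every Morris sequence with $A,B\in\mathcal S$ has a subsequence in $\mathcal S$.

Hsia and Lee in [5, 6] studied multiobjective programs on such families. Kouada in [9] then characterized the proper solutions by a duality theorem (Theorem 22 there), which is our subject. His proof is the only one we know. It rests on twelve earlier results of his paper, which in turn use the weak compactness and metrizability of $\overline{\mathcal A}$, the separation theorem, and results from [2], [8] and [13]. We shorten it in three places.

- Cone-convexity is used once, for one Morris sequence. Epigraphs are not needed, nor is any convexity of $\overline{\mathcal S}$ or of the closed set of feasible values.
- Each coordinate of the multiplier is an explicit supremum. In [9], as in the theory of convexlike programs (see [3] and Lemma 4.1 in [12]), one invokes a separation theorem and then excludes a zero coefficient on the objective. A short induction replaces both steps.
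- Every dual value is a minimal primal value, so no dual value dominates another. This replaces the study of the boundaries of the dual sets (Propositions 13 and 20 and Lemma 21 in [9]).

The ingredients are classical, and our contribution is to show that so few of them suffice. The induction step is Helly's [4], familiar from the proof of the Hahn–Banach theorem. It is also a Fourier–Motzkin step, and Basu, Martin and Ryan in [1] derive Slater's theorem for ordinary convex programs from a general theory of such eliminations. Duals of the two kinds considered here were studied in linear spaces by Jahn [7] and Nakayama [11]. From [9] we keep the set $W$ (Theorem 16), the rank-one matrix (Remark 17) and two elementary weak duality arguments (found within the proofs of Propositions 18 and 20).

The theorem concerns a *feasible* set $A_0$. This is left implicit in the statement printed in [9], and Remark 7 a) below shows that it cannot be omitted.

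As for notation, $xy$ is the scalar product, $e=(1,\dots,1)$, and $Q^*=\{a: ax\ge0\ \forall x\in Q\}$ for a cone $Q$. Section 2 constructs the multiplier and Section 3 deduces the duality theorem.

## 2. CONE-CONVEXITY AND MULTIPLIERS

From now on $\mathcal S$ is a non-empty convex family. We let $C\supset\mathbb R^p_+$ and $K\supset\mathbb R^m_+$ be closed convex cones in $\mathbb R^p$ and $\mathbb R^m$, with $\operatorname{int}C^*\neq\varnothing$, and we put $C_0=C\setminus\{0\}$. If $a\in\operatorname{int}C^*$ and $c\in C_0$, then $ac>0$, because $(a-\varepsilon c)c\ge0$ for small $\varepsilon>0$.

**1.** *Definitions* (as in [9]): a) A vector function on $\mathcal S$ is *weakly continuous* if it has a weakly continuous extension to $\overline{\mathcal S}$. The extension is denoted by the same letter.

b) A function $F:\mathcal S\to\mathbb R^p$ is *$C$-convex* if, whenever $A,B\in\mathcal S$ and $\alpha\in[0,1]$, each Morris sequence for $(\alpha,A,B)$ has a subsequence $(Z_{n_k})$ in $\mathcal S$ with
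$$\alpha F(A)+(1-\alpha)F(B)\in\limsup_k F(Z_{n_k})+C.$$
The upper limit is taken coordinatewise. □

We fix a weakly continuous $C$-convex function $F:\mathcal S\to\mathbb R^p$ and a weakly continuous $K$-convex function $G:\mathcal S\to\mathbb R^m$. The feasible family is
$$\mathcal D=\{A\in\mathcal S: G(A)\in-K\}.$$
*Slater's condition* means that $G(A)\in-\operatorname{int}K$ for some $A\in\mathcal S$.

**2.** LEMMA: *For $a\in C^*$ and $\gamma\in\mathbb R$, the set*
$$W=\bigcup_{A\in\mathcal S}\{(t,w)\in\mathbb R\times\mathbb R^m:\ t>aF(A)-\gamma,\ \ w-G(A)\in\operatorname{int}K\}$$
*is open and convex.* □

*Proof:* $W$ is a union of open sets. Take two of its points, coming from $A$ and $B$, and let $(t,w)$ be their combination with weights $\alpha$ and $1-\alpha$. Choose a Morris sequence $(Z_n)$ in $\mathcal S$ for $(\alpha,A,B)$, and let $h\in\overline{\mathcal S}$ be its limit. By continuity, the upper limits in Definition 1 b) are $F(h)$ and $G(h)$, so
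$$\alpha F(A)+(1-\alpha)F(B)\in F(h)+C,\qquad \alpha G(A)+(1-\alpha)G(B)\in G(h)+K.$$
Hence $t>aF(h)-\gamma$ and $w-G(h)\in K+\operatorname{int}K\subset\operatorname{int}K$. Both conditions are open, so they hold with $Z_n$ in place of $h$ when $n$ is large. Thus $(t,w)\in W$. □

**3.** PROPOSITION: *Assume Slater's condition. Let $a\in C^*$ and $\gamma\in\mathbb R$ satisfy $\gamma\le aF(A)$ for all $A\in\mathcal D$. Then there is $u\in K^*$ such that*
$$\gamma\le aF(h)+uG(h)\quad\forall h\in\overline{\mathcal S}.\qquad\square$$

*Proof:* Take $W$ as in Lemma 2 and write its points as $x=(x_0,x_1,\dots,x_m)$. For $0\le j\le m$ let
$$W_j=\{x\in W: x_i=0\text{ for all }i>j\}.$$
We choose $u_1,\dots,u_m$ in turn so that
$$\ell_j(x):=x_0+u_1x_1+\dots+u_jx_j\ge0\quad\text{on }W_j.\tag{1}$$

1\. A point $(t,0)\in W_0$ comes from a set $A$ with $G(A)\in-\operatorname{int}K$. Then $A\in\mathcal D$ and $t>aF(A)-\gamma\ge0$, which is (1) for $j=0$. Slater's condition says that $W_0\ne\varnothing$.

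2\. Suppose (1) holds for $j-1$, and write $\ell=\ell_{j-1}$. Since $W$ is open and $W_0\neq\varnothing$, there are $x,z\in W_j$ with $x_j>0>z_j$. For every such pair, the convex combination $(x_jz-z_jx)/(x_j-z_j)$ lies in $W_{j-1}$. Therefore $x_j\ell(z)-z_j\ell(x)\ge0$, that is,
$$-\frac{\ell(x)}{x_j}\le-\frac{\ell(z)}{z_j}.$$
So the number
$$u_j=\sup\{-\ell(x)/x_j:\ x\in W_j,\ x_j>0\}$$
is finite and lies between the two sides for every such pair. This gives (1) at the points of $W_j$ whose $j$-th coordinate is non-zero. The other points lie in $W_{j-1}$, where $\ell_j=\ell\ge0$.

3\. Let $A\in\mathcal S$, $k\in K$ and $\varepsilon>0$. As $e\in\operatorname{int}K$, the point $(aF(A)-\gamma+\varepsilon,\ G(A)+k+\varepsilon e)$ belongs to $W=W_m$. Applying (1) and letting $\varepsilon\to0$, we obtain
$$aF(A)-\gamma+uG(A)+uk\ge0.$$
Thus $uk$ is bounded below on the cone $K$, so $u\in K^*$. The choice $k=0$ gives the required inequality on $\mathcal S$, and continuity extends it to $\overline{\mathcal S}$. □

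## 3. VECTOR OPTIMIZATION AND DUALITY

For $V\subset\mathbb R^p$, let $C\text{-min}\,V=V\setminus(V+C_0)$ and $C\text{-max}\,V=V\setminus(V-C_0)$. Let $\mathcal U$ be the set of real $p\times m$ matrices $U$ with $UK\subset C$. The three problems below keep the labels they have in [9].

**4.** *Definitions:* a) The set of minimal values is $M=C\text{-min}\,F(\mathcal D)$. The set of proper minimal values is
$$P=pC\text{-min}\,F(\mathcal D)=\{y\in F(\mathcal D):\ \exists a\in\operatorname{int}C^*,\ ay\le aF(A)\ \ \forall A\in\mathcal D\}.$$
The primal problem $(P_2)$ asks for the *proper $C$-minimal solutions*, namely the sets $A\in\mathcal D$ with $F(A)\in P$.

b) For $a\in\operatorname{int}C^*$, $u\in K^*$ and $U\in\mathcal U$, let
$$\Psi(a,u)=\{y\in F(\mathcal D):\ ay\le aF(h)+uG(h)\ \ \forall h\in\overline{\mathcal S}\},$$
$$\Phi(U)=\{y\in F(\mathcal D):\ y\notin F(h)+UG(h)+C_0\ \ \forall h\in\overline{\mathcal S}\}.$$
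Let $V_2$ be the union of all the $\Psi(a,u)$ and $V_3$ the union of all the $\Phi(U)$. The dual problems are
$$(D_2):\ C\text{-max}\,V_2,\qquad\qquad(D_3):\ C\text{-max}\,V_3.$$
A pair $(a,u)$ is *$C$-maximal for $(D_2)$* if $\Psi(a,u)$ meets $C\text{-max}\,V_2$. A matrix $U$ is *$C$-maximal for $(D_3)$* if $\Phi(U)$ meets $C\text{-max}\,V_3$. □

**5.** LEMMA: *Assume Slater's condition. For $y\in\mathbb R^p$ and $a\in\operatorname{int}C^*$, consider the statements:*

(i) *$ay\le aF(A)$ for all $A\in\mathcal D$;*

(ii) *there is $u\in K^*$ with $ay\le aF(h)+uG(h)$ for all $h\in\overline{\mathcal S}$;*

(iii) *there is $U\in\mathcal U$ with $y\notin F(h)+UG(h)+C_0$ for all $h\in\overline{\mathcal S}$;*

(iv) *$y\notin F(\mathcal D)+C_0$.*

*Then* (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv). *In passing from* (ii) *to* (iii) *one may define $U$ by $Uw=\dfrac{uw}{ae}\,e$.* □

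*Proof:* (i) $\Leftrightarrow$ (ii). The direct implication is Proposition 3 with $\gamma=ay$. The converse holds because $uG(A)\le0$ for $A\in\mathcal D$.

(ii) $\Rightarrow$ (iii). Since $e\in C_0$, we have $ae>0$. The stated matrix therefore lies in $\mathcal U$, and $a(Uw)=uw$. If $y=F(h)+UG(h)+c$ with $c\in C_0$, then $ay>aF(h)+uG(h)$, contrary to (ii).

(iii) $\Rightarrow$ (iv). Suppose $y=F(A)+c$ with $A\in\mathcal D$ and $c\in C_0$. Since $-UG(A)\in C$, the vector $c'=c-UG(A)$ lies in $C$, and $ac'\ge ac>0$. Thus $y=F(A)+UG(A)+c'$ with $c'\in C_0$, contrary to (iii). □

**6.** THEOREM (duality; Theorem 22 in [9]): *Under the hypotheses of Section 2 on $\mathcal S,C,K,F,G$, assume Slater's condition and let $A_0\in\mathcal D$.*

a) *$A_0$ is a proper $C$-minimal solution to $(P_2)$ if and only if some pair $(a_0,u_0)\in(\operatorname{int}C^*)\times K^*$ is $C$-maximal for $(D_2)$ and satisfies*
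$$F(A_0)\in\Psi(a_0,u_0),\qquad u_0G(A_0)=0.$$
*In that case $\Psi(a_0,u_0)\subset P=C\text{-max}\,V_2$.*

b) *If $A_0$ is a proper $C$-minimal solution to $(P_2)$, then some $U_0\in\mathcal U$ is $C$-maximal for $(D_3)$ and satisfies*
$$F(A_0)\in\Phi(U_0),\qquad U_0G(A_0)=0,\qquad\Phi(U_0)\subset C\text{-max}\,V_3.$$
*The converse is true when $M=P$.* □

*Proof:* Applied to the points $y\in F(\mathcal D)$, Lemma 5 reads
$$P=V_2\subset V_3\subset M.\tag{2}$$
By the definition of $M$, no two of its points differ by an element of $C_0$. Hence
$$C\text{-max}\,V_2=V_2,\qquad C\text{-max}\,V_3=V_3.\tag{3}$$
All the relations between sets in a) and b) follow from (2) and (3). So do the two converses: $F(A_0)\in\Psi(a_0,u_0)$ gives $F(A_0)\in P$, and $F(A_0)\in\Phi(U_0)$ gives $F(A_0)\in M$.

Now let $A_0$ be a proper $C$-minimal solution, so that $y=F(A_0)$ satisfies (i) for some $a_0\in\operatorname{int}C^*$. Lemma 5 provides $u_0$ and the associated matrix $U_0$ with
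$$F(A_0)\in\Psi(a_0,u_0)\cap\Phi(U_0).$$
By (3), both $(a_0,u_0)$ and $U_0$ are $C$-maximal. Taking $h=A_0$ in (ii) gives $u_0G(A_0)\ge0$, while $G(A_0)\in-K$ gives the opposite inequality. So $u_0G(A_0)=0$, and the formula for $U_0$ yields $U_0G(A_0)=0$. □

**7.** *Remarks:* a) The statement in [9] is printed with $A_0\in\mathcal S$. A solution of $(P_2)$ is feasible by definition, so the direct implications are the same as ours. In the converses, the conclusion $F(A_0)\in P$ holds for every $A_0\in\mathcal S$, by (2). Feasibility, however, has to be assumed.

To see this, take Lebesgue measure on $\Omega=[0,1]$, $\mathcal S=\mathcal A$, $C=K=\mathbb R_+$ and $G(A)=\mu(A)-\frac14$. The set $A_0=[\frac14,1]$ is infeasible. Yet for $F=0$ it meets all the dual conditions, with $a_0=1$ and $u_0=U_0=0$.

Nor can one count every set with optimal value as a solution. For $F(A)=-\mu(A\cap[0,\frac12])$, the value $F(A_0)=-\frac14$ is optimal. The condition $u_0G(A_0)=0$ forces $u_0=0$, and $F(A_0)\notin\Psi(a_0,0)$ because $F(\Omega)=-\frac12$.

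b) The duals are first introduced in [9] as $F(\mathcal D)\cap C\text{-max}\,T^*$ and $F(\mathcal D)\cap C\text{-max}\,S^*$. Here $T^*$ consists of the $y\in\mathbb R^p$ satisfying (i) for some $a\in\operatorname{int}C^*$, and $S^*$ of those satisfying (iii). By Lemma 5, neither set meets $F(\mathcal D)+C_0$. Consequently
$$F(\mathcal D)\cap C\text{-max}\,T^*=F(\mathcal D)\cap T^*=V_2,\qquad F(\mathcal D)\cap C\text{-max}\,S^*=F(\mathcal D)\cap S^*=V_3.$$
By (3), the theorem holds for that formulation as well.

c) The other theorem of [9], Theorem 16, is the equivalence (i) $\Leftrightarrow$ (ii) for $y=F(h_0)$ with $h_0\in\overline{\mathcal D}$. Indeed $G(h_0)\in-K$ by continuity, so $uG(h_0)=0$ as above, and $aF+uG$ attains its minimum $ay$ at $h_0$.

d) We have not used the hypothesis $\operatorname{int}K^*\ne\varnothing$ of [9], nor the conditions on upper limits of sequences imposed there on $C$ and $K$. □

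## 4. CONCLUSION

For weakly continuous cone-convex set functions under Slater's condition, Kouada's duality theorem comes down to the chain $P=V_2\subset V_3\subset M$. Only the inclusion $P\subset V_2$ uses the convexity of $\mathcal S$, $F$ and $G$, and it takes one Morris sequence and $m$ suprema of real numbers. The maximality assertions then follow because distinct minimal values are incomparable.
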